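# Approaching the first best: delegated liquidation across dark and lit pools with hidden lit trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contracting problem of Mastrolia and Wang, in which a broker with exponential utility liquidates an investor's position on a lit market, in dark pools and by internalization. The compensation may depend on the price, the exogenous dark-pool flow, and the dark and internalized fills, and liability is unlimited. Lit trades and inventories are not contractible. We assume a no-manipulation condition and a positive penalty on the unexecuted position. First, we construct contracts that enforce any strategy with bounded trading rates, up to an arbitrarily small error. Second, we show that an investor with concave utility of polynomial growth can approach the first-best value, whichever individually rational strategy the broker follows. Finally, for a risk-neutral investor, we prove that the contracts admit exact best responses and reduce the value to a piecewise deterministic control problem. In that case, no optimal contract exists when the permanent impact of the order exceeds the bid-ask spread.

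## 1 Introduction

### 1.1 Liquidation across dark and lit pools

Models of optimal execution balance inventory risk against instantaneous and permanent price impact [AC01] or transient impact [OW13]. Dark pools add a cheaper venue with uncertain execution [KS14].

Mastrolia and Wang [MW25] combine these features in a principal-agent model where a broker owns the dark pools, internalizes client flow and trades on its own account. Following [CPT18], their Theorem 2 parametrizes contracts by a BSDE and gives feedback formulas for the broker. Their Theorem 3 identifies the investor's value, assuming that an integro-differential HJB equation in seven state variables has a classical solution with well-behaved maximizers.

The existence of that solution is left open. Moreover, the Hamiltonian defining their contracts contains the inventories and the transient impact, which depend on the broker's hidden trades. For a contract written on the price, the feedback formulas can fail (Remark 4.2).

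### 1.2 Moral hazard and the first best

Mirrlees [Mir99] observed that large incentives on rare events can make moral hazard almost costless. In execution problems, the closest result to ours is due to Baldauf, Frei and Mollner [BFM24]. They show that unrestricted contracts achieve the first-best benchmark in a single-venue model with finitely many trading dates. Larsson, Muhle-Karbe and Weber [LMW25] find the optimal affine contract for general linear impact, and find it close to first best for many parameter values.

Discrete-time results of this kind do not transfer automatically to continuous time, where the agent reacts to the noise as it arrives. The Brownian model of Holmström and Milgrom [HM87] has a positive agency cost and a linear optimal contract, and linearity persists for Gaussian outputs with memory [AJV22]. Ekren and Nadtochiy [EN27] exhibit discrete approximations of a diffusion model that converge to its first best instead of its second best.

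### 1.3 Problem investigated and main contributions

We determine the investor's value in the continuous-time model of [MW25], with spread, transient impact, internalization and any number of dark pools with arbitrary liquidity laws. We assume that price manipulation is unprofitable (Assumption 3.3) and that the terminal penalty on the client's position is positive. Both conditions hold in the calibration of [MW25]. The broker's risk aversion is arbitrary, and no hypothesis on an HJB equation is made. Remark 3.5 lists our conventions.

- **Theorem 1** approximately enforces any strategy with bounded rates, together with any bounded terminal wealth that gives the broker its reservation utility.
- **Theorem 2** shows that the investor's value is the first-best value, even if the broker picks the individually rational strategy that is worst for the investor. It covers all increasing concave utilities of polynomial growth, and so all utilities allowed in [MW25, Theorem 3].
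- **Theorem 3** treats a risk-neutral investor. It gives exact best responses and a formula for the second-best value. That value is not attained when the permanent impact of the order exceeds the spread.
- **Theorem 4** shows that a risk-neutral investor need not observe dark-pool liquidity for Theorem 2 to hold.

Our contracts reimburse the broker along a recommended strategy. With probability of order $e^{-\sqrt n}$, a dark-pool match triggers a price exposure of size $n$, priced fairly for a broker who has obeyed so far. This costs the investor about $n^2e^{-\sqrt n}$, while the expected disutility of a broker who has deviated grows exponentially in $n$. The broker keeps trading after the trigger, and the main point is that it cannot neutralize an earlier deviation in this way (Lemma 3.8).

Besides Mirrlees' idea, we use the known facts that random incentives make a risk-averse agent insure itself through its actions [EHM18], and that persistent effort can be rewarded later [MS05]. Observed actions are handled by a standard forcing penalty; see for example [CH24].

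Section 2 describes the participants. Section 3 solves the broker's and the investor's problems, Section 4 treats the risk-neutral investor, and Section 5 concludes.

## 2 Market mechanisms overview

There are three participants.

- **The investor** holds $Q_0>0$ shares and pays the broker a compensation $\xi$ at time $T$.
- **The broker** trades on the lit market at rate $\nu$ for the investor and at rate $h$ for itself. It internalizes at rate $u$ and posts volumes $\ell^{(i)}$ in $M\ge1$ dark pools.
- **High-frequency traders** follow a fixed feedback of their own inventory. They contribute a deterministic price drift $b^0\in L^2(0,T)$.

The contract may use the price, the exogenous matching events with their liquidity, and the dark and internalized fills. It may not use $\nu$, $h$, the posted volumes, the inventories or the transient impact.

## 3 Mathematical model

### 3.1 Market model

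Let $(\Omega,\mathcal F,\mathbb P^0)$ carry a Brownian motion $W$ and marked Poisson processes $N^{(1)},\dots,N^{(M)}$, all independent. The process $N^{(i)}$ has intensity $\lambda_0^{(i)}>0$ and independent marks $r^{(i)}\ge0$ with law $F_i$. Let $\mathbb F$ be the augmented filtration of all these processes, and $\mathbb G$ that of the marked processes alone. The mid-price is $S=S_0+\sigma W$.

The constants $T,\sigma,\rho,\lambda,\gamma,\eta,\kappa,\alpha_C$ are positive. The constants $\delta,\alpha_B,\phi,\kappa_{\rm tox},\kappa^C$ are nonnegative, and $\varepsilon^{\rm int},\varepsilon^{(i)}$ are real. Put $g=\gamma+\eta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(dt)$. For $a=(\nu,h)\in\mathcal H:=L^2([0,T];\mathbb R^2)$, set

$$x(a)_t=\int_0^t\nu_s\,ds,\qquad q(a)_t=\int_0^th_s\,ds,\qquad \iota(a)_t=\eta\int_0^te^{-\kappa(t-s)}(\nu_s+h_s)\,ds .$$

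These trades create the price drift $\mathsf Ka=g(\nu+h)-\kappa\,\iota(a)$. We have

$$\langle f,\mathsf Ka\rangle=\langle\mathsf Mf,\nu+h\rangle,\qquad(\mathsf Mf)_s:=gf_s-\kappa\eta\int_s^Te^{-\kappa(r-s)}f_r\,dr .$$

The Fourier multiplier of the impact is $\gamma+\eta\,\mathrm i\omega/(\kappa+\mathrm i\omega)$, so $\|\mathsf M\|\le g$.

For a strategy $\alpha=(\nu,h,u,\ell)$, the dark fills, inventories and price drift are

$$J^{(i)}_t=\int_0^t\min\{\ell^{(i)}_s,r^{(i)}_s\}\,dN^{(i)}_s,\qquad Q^C_t=Q_0+\int_0^t(\nu_s-u_s)\,ds-\sum_iJ^{(i)}_t,$$

$$Q^B_t=\int_0^t(u_s+h_s)\,ds,\qquad b^\alpha=b^0+\mathsf K(\nu,h).$$

We write $\|\alpha\|^2=\|\nu\|^2+\|h\|^2+\|u\|^2$.

**Definition 3.1 (Admissible strategies).** The set $\mathcal A$ consists of the predictable $\alpha$ with $\|\alpha\|<\infty$ a.s. such that:

1. $u\ge0$, $\ell^{(i)}\ge0$ and $\sum_i\ell^{(i)}_t\le(Q^C_{t-})^+$, $dt\otimes d\mathbb P^0$-a.e.;
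2. $\mathbb P^\alpha:=\mathcal E(\int b^\alpha dW/\sigma)_T\cdot\mathbb P^0$ is a probability measure;
3. $\mathbb E^\alpha[e^{c\|\alpha\|^2}]<\infty$ for some $c=c(\alpha)>0$.

We call $\alpha$ *bounded* if $\nu,h,u$ are bounded.

Under $\mathbb P^\alpha$ we have $dS=b^\alpha dt+\sigma dW^\alpha$ for a Brownian motion $W^\alpha$. Every change of measure below is a Girsanov transformation of $W$. It preserves the $\mathbb F$-compensators of the marked processes. These processes therefore keep their law, and their increments after $t$ remain independent of $\mathcal F_t$.

After integration by parts, the gains of the broker and the investor before compensation are

$$\begin{aligned}G^B(\alpha)={}&\int_0^TQ^B\,dS-\alpha_B(Q^B_T)^2-\alpha_C(Q^C_T)^2\\&-\int_0^T\Big(\lambda(\nu^2+h^2)+\delta(|\nu|+|h|)+\varepsilon^{\rm int}u+\kappa_{\rm tox}u^2+\phi(Q^B)^2\Big)dt,\\G^C(\alpha)={}&Q_0S_0+\int_0^TQ^C\,dS+\int_0^T\Big(\varepsilon^{\rm int}u-\kappa^C(Q^C)^2\Big)dt+\sum_i\varepsilon^{(i)}J^{(i)}_T.\end{aligned}$$

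They are pathwise functions of the price, the rates and the fills. Put $\Sigma(\alpha)=G^B(\alpha)+G^C(\alpha)$. Since $Q^C\ge0$ just after each nonzero dark fill, $\sum_iJ^{(i)}_T\le Q_0+\int_0^T|\nu|\,dt$. Hence

$$|G^B|+|G^C|\le C\big(1+\|\alpha\|^2+\sup_t|S_t|^2\big),\qquad\sup_t|S_t|\le C\big(1+\|\alpha\|+\sup_t|W^\alpha_t|\big).\tag{3.1}$$

**Definition 3.2 (Contracts).** A contract is a real measurable function $\xi(\omega,u,J)$ of $\omega\in(\Omega,\mathcal F_T)$ and of the paths of $u$ and $J$. The payoffs are $\Pi^B=G^B+\xi$ and $\Pi^C=G^C-\xi$. Given a reservation utility $R_0=-e^{-\rho y_0}$, the *acceptable* strategies form the set

$$\mathcal A(\xi)=\big\{\alpha\in\mathcal A:\ \mathbb E^\alpha[-e^{-\rho\Pi^B}]\ge R_0\big\}.$$

A best response is a maximizer of $\mathbb E^\alpha[-e^{-\rho\Pi^B}]$ over $\mathcal A$.

Let $\mathsf C$ be the symmetric bilinear form on $\mathcal H$ with

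$$\mathsf C(a,a)=\lambda\|a\|^2+\phi\|q(a)\|^2+\alpha_Bq(a)_T^2+\alpha_Cx(a)_T^2 .$$

**Assumption 3.3 (No manipulation).** There is $c_0>0$ such that $\mathsf C(a,a)-\langle q(a),\mathsf Ka\rangle\ge c_0\|a\|^2$ for all $a\in\mathcal H$.

**Remark 3.4 (Scope of the assumption).** This condition is in the spirit of [HS04]. If its left-hand side is negative for some $a$, an unpaid broker earns arbitrarily large expected profits by scaling $a$.

By Young's inequality, the assumption holds for every horizon if $2\lambda\phi>g^2$. It also holds if $2\alpha_B\ge g$ and $gT<\pi\lambda$. Indeed, with $q=q(a)$ and $\iota=\iota(0,h)$,

$$\langle q,\mathsf K(0,h)\rangle\le\tfrac\gamma2q_T^2+q_T\iota_T-\tfrac1{2\eta}\iota_T^2\le\tfrac g2q_T^2,\qquad\langle q,\mathsf K(\nu,0)\rangle\le\tfrac{2gT}\pi\|h\|\|\nu\|.$$

The calibration of [MW25] has $g=0.03$, $\alpha_B=0.04$, $\lambda=0.02$ and $T=1$, so it satisfies the second condition.

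**Remark 3.5 (Conventions).** We depart from the formulation of [MW25] in four ways.

- The routing constraint uses $(Q^C)^+$, since the optimization in [MW25] does not keep $Q^C$ nonnegative.
- The whole price drift enters the Girsanov density. This gives the dynamics of [MW25, Proposition 3.3].
- An exponential moment replaces the BMO condition on strategies, and no integrability is imposed on contracts.
- The dependence of $\xi$ on the fills, which are observable in [MW25], is made explicit.

**Lemma 3.6.** *Let $\alpha\in\mathcal A$. Let $(\nu^k,h^k,u^k)$ be predictable rates with $u^k\ge0$ and essentially bounded $L^2(dt)$ norm for each $k$, converging a.s. in $L^2(dt)$ to $(\nu,h,u)$. They extend to strategies $\alpha^k\in\mathcal A$ whose fills and inventories converge uniformly a.s., and $\mathbb P^{\alpha^k}\to\mathbb P^\alpha$ in total variation. The construction preserves $\mathbb G$-predictability.*

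*Proof.* Put $e_t=\int_0^t(|\nu-\nu^k|+|u-u^k|)\,ds$ and $\ell^{k,(i)}=(\ell^{(i)}-e)^+$. Then $0\le J^{(i)}-J^{k,(i)}\le e_TN^{(i)}_T$ and $Q^{C,k}\ge Q^C-e$. Thus $\sum_i\ell^{k,(i)}_t\le(Q^C_{t-}-e_t)^+\le(Q^{C,k}_{t-})^+$. Novikov's criterion gives admissibility. The densities converge in probability, and hence in $L^1$ by Scheffé's lemma. ∎

### 3.2 Broker's optimization problem

Assumption 3.3 is in force from now on.

#### 3.2.1 Stress tests

Put $\mathsf La=\mathsf Ka-\rho\sigma^2q(a)$, and define the coercive symmetric form $\mathsf B$ by

$$\mathsf B(a,a)=\mathsf C(a,a)-\langle q(a),\mathsf Ka\rangle+\tfrac12\rho\sigma^2\|q(a)\|^2 .$$

**Definition 3.7 (Stress test).** Let $t\in(0,T)$. Let $\beta\in L^2(0,T)$ and $a\in\mathcal H$ be bounded and vanish on $[0,t]$. Define the bounded function $k\in\mathcal H$ by

$$\langle k,d\rangle=\langle\beta,\mathsf Ld\rangle+\langle\mathsf Ka,q(d)\rangle-2\mathsf C(a,d),\qquad d\in\mathcal H.\tag{3.2}$$

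If $k=0$ on $(t,T]$, we call $(t,\beta,a)$ a *stress test* with *slope* $k$.

Here $\beta$ is a price exposure handed to the broker after $t$, and $a$ is the recommended reaction. The slope measures how deviations before $t$ change the value of that exposure.

**Lemma 3.8.** *The slopes of stress tests span a dense subspace of $\mathcal H$.*

*Proof.* **Step 1.** Let $\mathcal H_t$ be the subspace of functions vanishing on $[0,t]$. Take a bounded scalar function $z$ vanishing on $[0,t]$. By coercivity, there is $a\in\mathcal H_t$ with $2\mathsf B(a,d)=\langle z,\mathsf Ld\rangle$ for all $d\in\mathcal H_t$. The operator of $\mathsf B$ is $\lambda\,\mathrm{Id}$ plus an operator from $L^2$ to $L^\infty$, so $a$ is bounded. With $\beta=z+q(a)$, formula (3.2) reads

$$\langle k,d\rangle=\langle z,\mathsf Ld\rangle-2\mathsf B(a,d).$$

Thus $(t,\beta,a)$ is a stress test.

Suppose that $d$ is orthogonal to all slopes. Subtract from $d$ its $\mathsf B$-orthogonal projection on $\mathcal H_t$, and call the result $d^t$. Then $d^t=d$ on $[0,t]$, and

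$$0=\langle k,d\rangle=\langle k,d^t\rangle=\langle z,\mathsf Ld^t\rangle$$

for every $z$ as above. So $\mathsf Ld^t=0$ on $(t,T]$. Together with $\mathsf B(d^t,\cdot)=0$ on $\mathcal H_t$, this shows that the path $(x,q,\iota)$ of $d^t$ solves, on $[t,T]$,

$$\begin{aligned}2\lambda\dot x&=\mathsf Mq-2\alpha_Cx_T,\\2\lambda\dot q&=\mathsf Mq-2\alpha_Bq_T-2\phi\textstyle\int_\cdot^Tq_s\,ds,\\\dot\iota&=\eta(\dot x+\dot q)-\kappa\iota,\\\rho\sigma^2q&=g(\dot x+\dot q)-\kappa\iota.\end{aligned}\tag{3.3}$$

**Step 2.** Adjoin the integral terms and the constants $x_T,q_T$ as unknowns. The first three equations become a linear differential system with constant coefficients, whose data at $T$ are determined by $(x_T,q_T,\iota_T)$. Solutions therefore extend analytically to $[0,T]$, and the fourth equation persists by analyticity.

Let $E$ be the space of solutions of (3.3) on $[0,T]$. Suppose that a solution has $q_T=0$. The second equation gives $q\equiv0$, and the first gives $\dot x\equiv-\alpha_Cx_T/\lambda$. By the fourth, $\iota=g\dot x/\kappa$ is constant, and the third then gives $\gamma\dot x=0$. Since $\gamma,\alpha_C>0$, the solution is zero. Hence $\dim E\le1$.

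**Step 3.** Let $X=(x(d),q(d),\iota(d))$. By Step 1, for each $t\in(0,T)$ the vector $X_t$ is the value at $t$ of an element of $E$. If $E=\{0\}$, then $X\equiv0$ and $d=0$.

Otherwise $E=\mathbb Re$ with $e_T\ne0$. The path $e$ never vanishes. Indeed, if $e_t=0$, its velocity $a=(\dot x,\dot q)\mathbf 1_{(t,T]}$ satisfies $\mathsf B(a,\cdot)=0$ on $\mathcal H_t$ by (3.3). Then $a=0$, and so $e_T=0$.

It follows that $X=\mu e$, with $\mu$ absolutely continuous and $\mu_0=0$. Put $\pi(x,q,\iota)=\eta(x+q)-\iota$. Both $X$ and $e$ satisfy $\frac d{dt}\pi=\kappa\iota$, so $\dot\mu\,\pi(e)=0$ a.e.

If $\pi(e)\equiv0$, then $\iota\equiv0$ and $x+q\equiv0$ along $e$. The fourth equation then gives $q\equiv0$, which is impossible by Step 2. So the analytic function $\pi(e)$ has finitely many zeros. Hence $\mu\equiv0$ and $d=0$. ∎

Scalar multiples of stress tests are stress tests. We can therefore fix a sequence $(t_j,\beta_j,a_j)_{j\ge1}$ whose slopes $k_j$ have dense span, with $|\beta_j|,|a_j|,|k_j|\le1$, and such that each $-k_j$ also occurs.

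#### 3.2.2 The contract and the broker's response

A *target* is a bounded strategy $\alpha^*$ together with a bounded $\mathcal F_T$-measurable variable $Y$ such that $\mathbb E^{\alpha^*}[-e^{-\rho Y}]=R_0$. Fix a target and put $\tau_n=e^{-\sqrt n}$. Choose $m_n\le n$ tending to infinity so slowly that the windows

$$(s_j,s_j+\tau_n],\qquad s_j:=t_j-j\tau_n,\qquad j\le m_n,$$

are disjoint subsets of $(0,T]$. Let $A_j$ be the event that window $j$ is the earliest window containing a jump of $N^{(1)}$. The event $A=\bigcup_jA_j$ has probability at most $p_n:=\lambda_0^{(1)}n\tau_n$.

The *reference strategy* $\bar\alpha$ equals $\alpha^*$, except that on $A_j$, after $t_j$, it has $(\nu,h)=na_j$, $u=0$ and $\ell=0$. Quantities attached to it carry a bar. Define

$$Z=n\sum_{j\le m_n}\mathbf 1_{A_j}\beta_j,\qquad D=\|u-\bar u\|+\sum_i\sup_t|J^{(i)}_t-\bar J^{(i)}_t|,$$

and the penalty $\Phi=n^2(D+D^2)+(N^{(1)}_T)^2\mathbf 1_{\{D>0\}}$. The contract is

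$$\xi_n=Y+\frac1n-G^B(\bar\alpha)+\int_0^TZ_t\,(dS_t-b^{\bar\alpha}_tdt)+\frac{\rho\sigma^2}2\|Z\|^2-\Phi.\tag{3.4}$$

For $\alpha_n=(\nu,h,u,\ell)\in\mathcal A(\xi_n)$, write $\mathbb P_n=\mathbb P^{\alpha_n}$ and $d_n=(\nu,h)-(\bar\nu,\bar h)$.

**Lemma 3.9.** *There is $n_0$ such that every choice of $\alpha_n\in\mathcal A(\xi_n)$, $n\ge n_0$, has the following properties.*

*(i) $D=0$ a.s.*

*(ii) For every $p\ge1$, the variables $\|d_n\|$, $\|\alpha_n\|$, $\Pi^B$ and $\Pi^C$ are bounded in $L^p(\mathbb P_n)$, uniformly in $n$.*

*(iii) For every compact $\mathcal K\subset\mathcal H$, $\sup_{\psi\in\mathcal K}|\langle\psi,d_n\rangle|\to0$ in $\mathbb P_n$-probability. In particular, $\langle\psi_n,d_n\rangle\to0$ in probability for random $\psi_n$ whose laws under $\mathbb P_n$ are tight in $\mathcal H$.*

*Proof.* We use the target only through the bounds on $Y$, on its rates and on its fills. Constants do not depend on $n$, $j$ or $\alpha_n$. Write $d=d_n$.

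**Step 1: a pathwise expansion.** Let $\mathbb Q=\mathcal E(-\rho\sigma\int Z\,dW^{\alpha_n})_T\cdot\mathbb P_n$. This measure agrees with $\mathbb P_n$ off $A$. The process $B=W^{\alpha_n}+\rho\sigma\int Z\,dt$ is a $\mathbb Q$-Brownian motion, and we put $B^*=\sup_t|B_t|$. By (3.4),

$$\mathbb E^{\mathbb Q}[e^{-\rho\Gamma}]=\mathbb E_n[e^{-\rho\Pi^B}]\le|R_0|,\tag{3.5}$$

where

$$\Gamma=Y+\tfrac1n+G^B(\alpha_n)-G^B(\bar\alpha)+\langle Z,\mathsf Kd\rangle-\Phi.$$

Put $\Delta=Q^B-\bar Q^B$. Then $\Delta=q(d)+O(D)$ and $Q^C-\bar Q^C=x(d)+O(D)$, uniformly in time. Also

$$\int_0^T\Delta\,dS=\sigma\int_0^T(B_T-B_t)\,d\Delta_t+\langle\Delta,\ b^{\bar\alpha}+\mathsf Kd-\rho\sigma^2Z\rangle .$$

The first term on the right is $O(B^*(\|d\|+D))$.

On $A_j$, the processes $(\bar\nu,\bar h)-na_j$, $\bar u$, $\bar Q^B-nq(a_j)$ and $\bar Q^C-nx(a_j)$ are uniformly bounded, and so is $\|b^{\bar\alpha}-n\mathsf Ka_j\|$. The spread costs of the two strategies differ by $O(\|d\|)$. Expanding the quadratic costs and using (3.2), we obtain on $A_j$

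$$\Gamma=Y+\tfrac1n+n\langle k_j,d\rangle-\big(\mathsf C(d,d)-\langle q(d),\mathsf Kd\rangle\big)-\Phi+\mathcal R,$$

$$|\mathcal R|\le C(1+B^*+D)(\|d\|+D)+CnD.$$

Off $A$, the same holds without the term $n\langle k_j,d\rangle$.

Let $H_j=\int_0^{s_j}k_j\cdot d\,dt$, which is $\mathcal F_{s_j}$-measurable. Since $k_j$ vanishes after $t_j$,

$$|\langle k_j,d\rangle-H_j|\le\sqrt{n\tau_n}\,\|d\|.\tag{3.6}$$

Assumption 3.3 and Young's inequality now give, for $n\ge n_0$,

$$\Gamma\le C\big(1+(B^*)^2\big)-\Lambda,\qquad\Lambda:=\frac{c_0}2\|d\|^2+\frac\Phi2-n\sum_j\mathbf 1_{A_j}H_j .$$

The variable $(B^*)^2$ has an exponential moment. By (3.5) and the Cauchy–Schwarz inequality, there is therefore a small $c>0$ with

$$\mathbb E^{\mathbb Q}[e^{c\Lambda}]\le C.\tag{3.7}$$

We also note that $\Lambda\ge\frac{c_0}4\|d\|^2+\frac12\Phi-Cn^2$.

**Step 2: proof of (i).** By (3.7), $\mathbb E^{\mathbb Q}[e^{c\Phi/2}]<\infty$. For $t<T$, let $D_t$ be the quantity $D$ computed on $[0,t]$. The Poisson variable $N^{(1)}_T-N^{(1)}_t$ is independent of $D_t$, and its square has no exponential moment. Hence $D_t=0$ a.s. Letting $t\uparrow T$ gives (i).

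**Step 3: proof of (ii).** Off $A$, (3.7) bounds an exponential moment of $\|d\|^2$ under $\mathbb P_n$.

To treat $A$, note that $\mathbb E^{\mathbb Q}[(d\mathbb P_n/d\mathbb Q)^2]\le e^{Cn^2}$. Then (3.7) and Cauchy–Schwarz give $\mathbb E_n[e^{c'\|d\|^2}]\le Ce^{Cn^2}$ for some $c'>0$. Thus $\mathbb E_n\|d\|^{2p}\le C_pn^{2p}$, and

$$\mathbb E_n[\mathbf 1_A\|d\|^p]\le C_pn^pp_n^{1/2}\to0.$$

Moreover $\|\bar\alpha\|+\|Z\|\le C(1+n\mathbf 1_A)$, and $n\mathbf 1_A\to0$ in every $L^p$. Statement (ii) follows from (3.1), (3.4) and $\Phi=0$.

**Step 4: proof of (iii).** Let $E_j\in\mathcal F_{s_j}$ be the event that no window earlier than window $j$ contains a jump. Then $A^c\subset E_j$. A jump in window $j$ is independent of $\mathcal F_{s_j}$, so (3.7) gives

$$\big(1-e^{-\lambda_0^{(1)}\tau_n}\big)\,\mathbb E^{\mathbb Q}[\mathbf 1_{E_j}e^{-cnH_j}]\le C.$$

Therefore, for each $\varepsilon>0$,

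$$\mathbb P_n(H_j<-\varepsilon)\le p_n+Ce^{\sqrt n-c\varepsilon n}\to0.$$

Apply this also to the test with slope $-k_j$, and use (3.6). We get $\langle k_j,d_n\rangle\to0$ in probability for every $j$. A compact set lies arbitrarily close to a bounded subset of the span of finitely many $k_j$. Since $\|d_n\|$ is bounded in probability, (iii) follows. ∎

**Theorem 1 (Enforcement of an arbitrary target).** *Let Assumption 3.3 hold and let $(\alpha^*,Y)$ be a target. For large $n$, the strategy $\bar\alpha$ gives the broker more than $R_0$ under $\xi_n$. For every choice of $\alpha_n\in\mathcal A(\xi_n)$:*

*(a) the dark and internalized fills equal those of $\alpha^*$ off $A$, for large $n$;*

*(b) $\mathbb P_n\to\mathbb P^{\alpha^*}$ in total variation;*

*(c) for every $p\ge1$,*

$$\mathbb E_n\Big[\|\alpha_n-\alpha^*\|^p+|\Pi^B-Y|^p+|\Pi^C-(\Sigma(\alpha^*)-Y)|^p\Big]\to0.$$

*Proof.* Write $\mathbb P^*=\mathbb P^{\alpha^*}$.

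**Step 1.** For the strategy $\bar\alpha$, the identity in (3.5) holds with $\Gamma=Y+1/n$, and $\mathbb Q=\mathbb P^*$ off $A$. Hence

$$\mathbb E^{\bar\alpha}[e^{-\rho\Pi^B}]\le e^{-\rho/n}(|R_0|+Cp_n)<|R_0|$$

for large $n$. Statement (a) is Lemma 3.9(i).

**Step 2.** We show that $\mathbb E_n[e^{-\rho Y}]\to|R_0|$. The relative entropy of $\mathbb P_n$ with respect to $\mathbb P^*$ is

$$\frac1{2\sigma^2}\,\mathbb E_n\|b^{\alpha_n}-b^{\alpha^*}\|^2.\tag{3.8}$$

It is bounded by Lemma 3.9(ii), so the densities are uniformly integrable. In particular, any fixed $\mathcal H$-valued random variable is tight under $(\mathbb P_n)$.

Let $\mathcal M_t=\mathbb E^*[e^{-\rho Y}\mid\mathcal F_t]$, and write its covariation with $W$ as $\int\zeta\,dt$. Let $\varrho_R$ be the first time $\int_0^t\zeta^2ds$ reaches $R$, capped at $T$. Girsanov's theorem gives

$$\mathbb E_n[\mathcal M_{\varrho_R}]=|R_0|+\frac1\sigma\,\mathbb E_n\int_0^{\varrho_R}\zeta\,(b^{\alpha_n}-b^{\alpha^*})\,dt .$$

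The integral is bounded in $L^2(\mathbb P_n)$. Off $A$ it equals $\langle\mathsf K^*(\zeta\mathbf 1_{[0,\varrho_R]}),d_n\rangle$, so its expectation tends to zero by Lemma 3.9(iii). Finally, $\mathcal M$ is bounded, and $\sup_n\mathbb P_n(\varrho_R<T)\to0$ as $R\to\infty$. This proves the claim.

**Step 3.** Fix the price path and the fills of $\alpha^*$. As a function of $a=(\nu,h)$, the quantity $G^B+\lambda\|a\|^2$ is concave. Hence, off $A$,

$$\Pi^B\le Y+\tfrac1n+\langle\psi,d_n\rangle-\lambda\|d_n\|^2,\tag{3.9}$$

where $\psi$ has components

$$\begin{aligned}\psi^\nu_t&=-2\lambda\nu^*_t-\delta\operatorname{sgn}\nu^*_t-2\alpha_CQ^{C,*}_T,\\\psi^h_t&=S_T-S_t-2\lambda h^*_t-\delta\operatorname{sgn}h^*_t-2\alpha_BQ^{B,*}_T-2\phi\textstyle\int_t^TQ^{B,*}_sds.\end{aligned}$$

By Lemma 3.9(iii), $\langle\psi,d_n\rangle\to0$ in probability. Acceptability then gives

$$|R_0|\ge\mathbb E_n\big[e^{-\rho Y}e^{\rho\lambda(\|d_n\|^2\wedge1)}\big]-o(1).$$

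Since $Y$ is bounded, Step 2 forces $\|d_n\|\to0$ in probability.

Off $A$, both gains differ from those of $\alpha^*$ by at most $C\|d_n\|(1+\|d_n\|+\sup_t|S_t|)$. So all three terms in (c) tend to zero in probability. Lemma 3.9(ii) and (3.1) upgrade this to (c). Then (3.8) tends to zero, and Pinsker's inequality gives (b). ∎

**Remark 3.10 (Internalized fills).** Replacing $(\nu,h,u)$ by $(\nu+f,h-f,u+f)$ changes the broker's running cost, but not the price drift, the inventories or the dark fills. A contract that ignores the internalized volume therefore cannot enforce every target.

### 3.3 Investor's optimization problem

Let the investor's utility $\Psi^C:\mathbb R\to\mathbb R$ be increasing, concave and of polynomial growth. The first-best value is

$$V^{\rm FB}=\sup\Big\{\mathbb E^\alpha\big[\Psi^C(\Sigma(\alpha)-Y)\big]:\ \alpha\in\mathcal A,\ Y\in L^0(\mathcal F_T),\ \mathbb E^\alpha[-e^{-\rho Y}]\ge R_0\Big\}.$$

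It may be infinite. It bounds the investor's value under any information structure, including one where all trades are contractible. The value the investor can guarantee with the contracts of Definition 3.2 is

$$\underline V=\sup_{\xi:\,\mathcal A(\xi)\ne\emptyset}\ \inf_{\alpha\in\mathcal A(\xi)}\mathbb E^\alpha[\Psi^C(\Pi^C)].$$

The infimum includes every best response, and every other strategy meeting the participation constraint.

**Theorem 2 (The investor's value).** *Under Assumption 3.3, $\underline V=V^{\rm FB}$ for every increasing concave $\Psi^C$ of polynomial growth. The supremum may be restricted to contracts of the form (3.4).*

*Proof.* Taking $Y=\Pi^B$ shows that $\underline V\le V^{\rm FB}$. Theorem 1 holds for every choice of acceptable strategies. With polynomial growth and the moment bounds, it gives

$$\inf_{\alpha\in\mathcal A(\xi_n)}\mathbb E^\alpha[\Psi^C(\Pi^C)]\longrightarrow\mathbb E^{\alpha^*}\big[\Psi^C(\Sigma(\alpha^*)-Y)\big]$$

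for every target. It remains to approximate by targets any feasible pair $(\alpha,Y)$ whose value is not $-\infty$. That value is then finite, because $\Sigma(\alpha)$ and $Y^-$ have moments of all orders.

First add $\varepsilon\mathbf 1_{\{|Y|\le R\}}$ to $Y$, with $R$ large and then $\varepsilon$ small. This makes participation strict at arbitrarily small cost. Next truncate $Y$ at $\pm k$. Both expected utilities converge, with dominating functions $1+e^{-\rho Y}$ and $|\Psi^C(\Sigma)|+|\Psi^C(\Sigma-Y)|$. So we may assume that $Y$ is bounded and participation is strict.

Now set the rates to zero once $\int_0^t(\nu^2+h^2+u^2)\,ds$ reaches $k$, and apply Lemma 3.6. The new measure agrees with $\mathbb P^\alpha$ up to that time. The moments of $\|\alpha^k\|$ under $\mathbb P^{\alpha^k}$ are thus bounded by those of $\|\alpha\|$ under $\mathbb P^\alpha$. By (3.1) and Lemma 3.6, both expected utilities converge.

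We may therefore assume that $\|\alpha\|$ is essentially bounded. Truncating the rates and applying Lemma 3.6 again makes $\alpha$ bounded. Finally, subtract a constant from $Y$ so that participation binds, which only benefits the investor. ∎

## 4 The risk-neutral investor

Let $\Psi^C(x)=x$. Write $\mathcal Q=Q^C+Q^B$ for the total inventory, and define

$$\begin{aligned}\mathcal W(\alpha)={}&\int_0^T\Big(\mathcal Q\,b^\alpha-\lambda(\nu^2+h^2)-\delta(|\nu|+|h|)-\kappa_{\rm tox}u^2-\phi(Q^B)^2-\kappa^C(Q^C)^2\Big)dt\\&+\sum_i\varepsilon^{(i)}J^{(i)}_T-\alpha_B(Q^B_T)^2-\alpha_C(Q^C_T)^2.\end{aligned}$$

Then $|\mathcal W(\alpha)|\le C(1+\|\alpha\|^2)$ and

$$\Sigma(\alpha)=Q_0S_0+\mathcal W(\alpha)+\sigma\int_0^T\mathcal Q\,dW^\alpha.\tag{4.1}$$

Let $v^*$ be the supremum of $\mathbb E^0[\mathcal W(\alpha)]$ over bounded $\mathbb G$-predictable strategies. This is a piecewise deterministic control problem in the two inventories and the transient impact. It involves neither $\sigma$ nor $\rho$.

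### 4.1 The second-best value

**Lemma 4.1.** *If $\alpha,\alpha'\in\mathcal A$ and $\mathbb E^\alpha\|\alpha'\|^2<\infty$, then $\mathbb E^\alpha[\mathcal W(\alpha')]\le v^*$.*

*Proof.* By Lemma 3.6 and dominated convergence, we may assume that $\alpha'$, and hence $\mathcal W(\alpha')$, is bounded. Approximate $b^\alpha/\sigma$ in $L^2(dt)$, in probability, by bounded simple predictable processes $\theta$. By Scheffé's lemma, it suffices to prove the bound under the Girsanov measure of such a $\theta$.

The Brownian motion $W'=W-\int\theta\,dt$ is then independent of the marked processes. Together they generate $\mathbb F$, because $W$ can be recovered interval by interval. For almost every fixed path of $W'$, the strategy $\alpha'$ is bounded and $\mathbb G$-predictable. Fubini's theorem concludes. ∎

Let $V^{\rm SB}$ be the supremum of $\mathbb E^\alpha[\Pi^C]$ over contracts $\xi$ and best responses $\alpha\in\mathcal A(\xi)$. This is the bilevel problem of [MW25, Section 3.3] for the contracts of Definition 3.2.

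**Theorem 3 (Second-best value and non-attainment).** *Let Assumption 3.3 hold and let the investor be risk neutral.*

*(a) If $\alpha^*$ is bounded and $\mathbb G$-predictable and $Y=y_0$, then $\xi_n$ admits a best response for all large $n$.*

*(b) $V^{\rm SB}=\underline V=V^{\rm FB}=Q_0S_0-y_0+v^*$.*

*(c) If $\gamma Q_0>2\delta$, no contract attains $V^{\rm SB}$.*

*Proof.* **(a)** We adapt the reduction of [SST10] to strategies that ignore the Brownian motion. Only acceptable strategies matter, and they have $D=0$. For an admissible strategy with $D=0$, put $d=(\nu,h)-(\bar\nu,\bar h)$ and $\zeta=Z+q(d)$. Then (3.4) gives

$$\Pi^B=\sigma\int_0^T\zeta\,dW^\alpha+\tfrac12\rho\sigma^2\|\zeta\|^2+\Theta(d),$$

$$\Theta(d)=y_0+\tfrac1n+\langle\chi,d\rangle-\mathsf B(d,d)-\delta\int_0^T\big(|\nu|+|h|-|\bar\nu|-|\bar h|\big)dt.$$

Here $\chi$ is $\mathcal G_T$-measurable, bounded in $\mathcal H$, and does not depend on $d$. Thus $\Theta$ is continuous and concave, and $\Theta(d)\le C_n-\frac{c_0}2\|d\|^2$.

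Since $\sup_t\zeta_t^2\le C_n(1+\|\alpha\|^2)$, Novikov's criterion applies on short intervals. So $\mathbb P'=\mathcal E(-\rho\sigma\int\zeta\,dW^\alpha)_T\cdot\mathbb P^\alpha$ is a probability, and

$$\mathbb E^\alpha[e^{-\rho\Pi^B}]=\mathbb E'[e^{-\rho\Theta(d)}].\tag{4.2}$$

Let $\ell^{\circ,(i)}=\min\{\bar\ell^{(i)},\sup\operatorname{supp}F_i\}$. This routing produces the fills $\bar J$. By the compensation formula, any routing that produces them satisfies $\ell\ge\ell^\circ$ a.e. The deviations compatible with $D=0$ are therefore those with

$$\big(\bar Q^C_{t-}+x(d)_t\big)^+\ge\sum_i\ell^{\circ,(i)}_t\qquad dt\otimes d\mathbb P^0\text{-a.e.}\tag{4.3}$$

This confines $x(d)_t$ to a closed interval with $\mathcal G_T$-measurable, possibly infinite, endpoints.

For an acceptable strategy, (4.2) gives $\mathbb E'\|d\|^2<\infty$. Put $\hat d=\mathbb E'[d\mid\mathcal G_T]$. Future dark-pool events are independent of $\mathcal F_t$, so $\hat d$ has a $\mathbb G$-predictable version. It satisfies (4.3), and Jensen's inequality gives $\mathbb E^0[e^{-\rho\Theta(\hat d)}]\le\mathbb E'[e^{-\rho\Theta(d)}]$.

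The $\mathbb G$-predictable $d\in L^2(dt\otimes d\mathbb P^0)$ satisfying (4.3) form a closed convex set containing $0$. On it, $\mathbb E^0[e^{-\rho\Theta(d)}]$ is convex, coercive and lower semicontinuous, so it has a minimizer $d^\circ$.

Consider the strategy $((\bar\nu,\bar h)+d^\circ,\bar u,\ell^\circ)$. Its density has mean one, by conditioning on $\mathcal G_T$. Finiteness of the minimum gives an exponential moment of $\|d^\circ\|^2$. So this strategy is admissible, and by (4.2) it is a best response.

**(b)** Participation implies $\mathbb E^\alpha[Y]\ge y_0$, with equality only if $Y=y_0$ a.s. By (4.1) and Lemma 4.1, $V^{\rm FB}\le Q_0S_0-y_0+v^*$. Theorem 1, applied to the targets of (a), shows that $V^{\rm SB}$ and $\underline V$ are at least this quantity. Both are at most $V^{\rm FB}$.

**(c)** Suppose that $\xi$ and a best response $\alpha$ attain $V^{\rm SB}$. By the proof of (b), $\Pi^B=y_0$ a.s. and $\mathbb E^\alpha[\mathcal W(\alpha)]=v^*<\infty$.

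Let $f$ be bounded and predictable, and obtain $\alpha^s$ by replacing $h$ with $h+sf$. This strategy is admissible, and its fills and compensation are unchanged. With $q^f=\int_0^\cdot f\,dt$, define the linear form

$$m(f)=\mathbb E^\alpha\big[\langle q^f,b^\alpha-2\phi Q^B\rangle-2\lambda\langle h,f\rangle-2\alpha_BQ^B_Tq^f_T\big].$$

Put $\Delta_s=G^B(\alpha^s)-G^B(\alpha)$. Optimality for the broker gives $\mathbb E^{\alpha^s}[e^{-\rho\Delta_s}-1]\ge0$. For $s\le1$, $|\Delta_s|/s$ is bounded by $C(1+\|\alpha\|+\sup_t|W^\alpha_t|)$, which has all exponential moments. Also $d\mathbb P^{\alpha^s}/d\mathbb P^\alpha\to1$ in $L^2$. Dividing by $s$ and letting $s\downarrow0$ gives

$$m(f)\le\delta\,\mathbb E^\alpha\int_0^T|f|\,dt .$$

By Lemma 4.1, $\mathbb E^\alpha[\mathcal W(\alpha^s)]\le\mathbb E^\alpha[\mathcal W(\alpha)]$. Differentiating this inequality gives

$$m(f)+\mathbb E^\alpha\langle\mathsf M\mathcal Q,f\rangle\le\delta\,\mathbb E^\alpha\int_0^T|f|\,dt .$$

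Adding the previous bound for $-f$, we find $\mathbb E^\alpha\langle\mathsf M\mathcal Q,f\rangle\le2\delta\,\mathbb E^\alpha\int_0^T|f|\,dt$.

Take $f_t=\operatorname{sgn}\mathcal Q_{t-}$ on an arbitrary time interval, and $f_t=0$ elsewhere. The bounded function $w(t)=\mathbb E^\alpha|\mathcal Q_t|$ then satisfies

$$g\,w(t)\le2\delta+\kappa\eta\int_t^Te^{-\kappa(r-t)}w(r)\,dr\quad\text{for a.e. }t.$$

Hence $\gamma\operatorname{ess\,sup}w\le2\delta$. Since $w(0+)=Q_0$, this gives $\gamma Q_0\le2\delta$, a contradiction. ∎

**Remark 4.2 (The feedback formulas of [MW25]).** Leave our standing assumptions aside. Take $\delta=\alpha_B=\alpha_C=\phi=\varepsilon^{\rm int}=0$, $b^0=0$, $\kappa_{\rm tox}>0$ and $\lambda\rho\sigma^2>g^2$, so that $\mathsf B$ is still coercive. The formulas of [MW25, Theorem 2] then give $\nu=h$ and $u=0$, whatever the contract.

Consider $\xi=S_T-S_0$. As in (4.2), a best response with $u=0$ must maximize $\langle1,\mathsf La\rangle-\mathsf B(a,a)$. With $\beta=1+q(a)$, the first-order conditions are

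$$2\lambda\nu=\mathsf M\beta,\qquad2\lambda(h-\nu)=\int_\cdot^T(\mathsf Ka-\rho\sigma^2\beta)\,dt .$$

If $\nu=h$, then $\rho\sigma^2\|\beta\|=\|\mathsf Ka\|\le g^2\|\beta\|/\lambda$. This forces $\beta=0$, although $\beta_0=1$. So those formulas do not give a best response to this contract. None of our proofs uses them.

### 4.2 Unobserved dark-pool liquidity

The contract (3.4) uses the marks to check the broker's routing. A risk-neutral investor can replace this check by a small share of the surplus.

**Theorem 4 (Contracts on prices, matching times and fills).** *Let Assumption 3.3 hold and let the investor be risk neutral. The equality $\underline V=V^{\rm FB}$ remains true when contracts may depend only on $(S,N,u,J)$, where $N$ records the matching times without their marks.*

*Proof.* **Step 1.** Fix $v<v^*$, and take a bounded $\mathbb G$-predictable $\alpha^*$ with $\mathbb E^0[\mathcal W(\alpha^*)]>v$. Using lagged averages and Lemma 3.6, we may assume that $(\nu^*,h^*)$ is constant on the cells of a deterministic time grid.

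We may also assume that $\alpha^*$ is a function of the past of $(N,J)$. To see this, simulate a mark at each match. If the fill is smaller than the posted volume $\ell$, take the fill as the mark. Otherwise draw the mark from $F_i$ conditioned on $[\ell,\infty)$, using an independent uniform variable. Run $\alpha^*$ on these simulated marks. Jointly with $N$, they have the law of the true marks, and they produce the same fills. The expectation of $\mathcal W$ is thus unchanged. By Fubini's theorem, we can fix the uniform variables without lowering it.

Choose a version of this policy whose rates are bounded, and whose lit rates are constant on the cells, for every record $(N,J)$.

**Step 2.** Let $K$ bound the cumulative fills of $\alpha^*$. Given any observed record, define the target rates by applying the policy to it, and the target fills as $J^{(i)}\wedge K$. Let $\mathcal Q^\circ$ and $\mathcal W^\circ$ be the corresponding values of $\mathcal Q$ and $\mathcal W$. Then $|\mathcal W^\circ|\le K'$ for a constant $K'$.

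For $\varepsilon>0$, put $Y=y+\varepsilon\mathcal W^\circ$, where $y$ solves $\mathbb E^0[e^{-\rho(y+\varepsilon\mathcal W(\alpha^*))}]=|R_0|$. Define $\xi_n$ by (3.4) with these data. It depends only on $(S,N,u,J)$.

Following $\alpha^*$ and the stress tests is acceptable for large $n$, by Step 1 of Theorem 1. Lemma 3.9 applies to any $\alpha_n\in\mathcal A(\xi_n)$, since its proof uses only bounds on the target.

**Step 3.** Inequality (3.9) holds with a function $\psi_n$ that now depends on the record. It consists of a bounded function that is constant on the cells, a bounded uniformly Lipschitz function, and $S_T-S_\cdot$. By Lemma 3.9(ii), the last term is tight under $(\mathbb P_n)$, so $\psi_n$ is tight.

It follows that $\limsup_n\mathbb E_n[e^{-\rho Y}]\le|R_0|$, and hence $\liminf_n\mathbb E_n[Y]\ge y_0$ by Jensen's inequality. Hoeffding's lemma gives $y_0\ge y+\varepsilon v-\frac12\rho\varepsilon^2K'^2$. Therefore

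$$\liminf_n\mathbb E_n[\mathcal W^\circ]\ge v-\tfrac12\rho\varepsilon K'^2.$$

Also $Y\le y_0+2\varepsilon K'$, by the definition of $y$.

By Lemma 3.9(iii), the variables $\sup_t|x(d_n)_t|$, $\int_0^Tx(d_n)\,dS$ and $\langle\mathcal Q^\circ,\mathsf Kd_n\rangle$ tend to zero in probability. For the last one, note that $\mathcal Q^\circ$ has uniformly bounded variation. Using the moment bounds, we obtain

$$\Pi^C-\Big(Q_0S_0+\mathcal W^\circ-Y+\sigma\int_0^T\mathcal Q^\circ dW^{\alpha_n}\Big)\to0\quad\text{in }L^1(\mathbb P_n).$$

Hence

$$\liminf_n\mathbb E_n[\Pi^C]\ge Q_0S_0-y_0+v-\varepsilon\big(2K'+\tfrac12\rho K'^2\big)$$

for every choice of acceptable strategies. Let $\varepsilon\downarrow0$ and then $v\uparrow v^*$. ∎

## 5 Conclusion

Under the no-manipulation condition, with contractible fills and unlimited liability, hiding the broker's lit trades does not lower the investor's value in the model of [MW25]. Past trades persist in inventories and transient impact, and dark-pool matches provide lotteries that the broker cannot influence. The contracts exploit this through exposures that grow without bound, so it would be natural to study the value under a cap on exposure or liability.

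Two questions remain open. We proved the existence of an exact best response only for the contracts of Theorem 3; Theorems 1, 2 and 4 control all acceptable strategies without asserting that a maximizer exists. We also did not determine the value when the matching times or the internalized volume cannot enter the contract.
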